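\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\G}{\mathbf{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{The Distance to the Blackwell Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much information must be added to a private signal to make it Blackwell-undominated. Under graph-based inferential privacy with budget $\eps$, every private signal is dominated by an undominated one within Le Cam distance $\eps/4$, whatever the graph and the number of states. The worst-case information that must be added is determined exactly, for every budget and every convex divergence. With unequal budgets, it is governed by the largest budget on a minimum spanning tree. Under differential privacy with binary attributes, the frontier can be reached with one evaluation of the likelihood. If a single attribute takes three values, reaching it requires exponentially many evaluations and is PSPACE-hard.
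\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A data provider who faces a privacy constraint often does not know how her release will be used. A natural precaution is to choose a signal on the \emph{Blackwell frontier}, so that no other permissible signal is more informative. \citet{xz} describe this frontier when privacy is imposed along the edges of a graph, a model that contains differential privacy \citep{dwork} and inferential privacy \citep{gk}. They show that the posteriors of a frontier signal are those generated by strongly connected semi-chains. There are finitely many such posteriors, so the frontier appears to be a small and special part of the feasible set.

This paper asks how far a private signal can be from the frontier. That is, how much must be added to it before nothing more can be added? The answer measures how much a provider rules out by insisting on an undominated signal.

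One might expect the distance to grow with the database. A signal about $K$ attributes can leave part of the budget unused on every attribute, and spending the remainder can reveal information proportional to $K$. Our first result is that the distance does not grow at all. On any graph, every $\eps$-private signal is dominated by a frontier signal that improves no decision problem with payoffs in $[0,1]$ by more than $\eps/4$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The constant $1/4$ is optimal (Proposition~\ref{prop:lower}). The added mutual information is at most
\begin{equation}\label{eq:iota}
\iota(\eps):=\eps\coth\eps-1-\ln\frac{\sinh\eps}{\eps}=\frac{\eps^2}{6}+O(\eps^4),
\end{equation}
which is about $0.22$ bits when $\eps=1$. This is the exact worst case for every $\eps$, and the same construction attains the exact worst case for all convex divergences at once (Theorem~\ref{thm:sharp}). Under strong privacy, therefore, any behavior that a private signal can induce is nearly induced by an undominated one, however wasteful the original signal is.

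The conclusion survives when different edges have different budgets, although extreme posteriors then have no level structure. The relevant parameter becomes the largest budget on a minimum spanning tree (Theorem~\ref{thm:weighted}). For location privacy at a fixed budget, the distance to the frontier thus vanishes as the map becomes finer.

We then ask whether this short distance is easy to travel. A rule that looks only at the true state and its likelihood exists if and only if the graph is bipartite (Proposition~\ref{prop:local}). This covers differential privacy with binary attributes. With one non-binary attribute, moving even randomized response to the frontier takes exponentially many queries, and cannot be done in polynomial time unless the polynomial hierarchy collapses (Theorem~\ref{thm:hard}).

That every private signal is dominated by \emph{some} frontier signal is known. See \citet{kov} and \citet{npl} for complete graphs, \citet{sy} for differential privacy, \citet{fmpd} for metric privacy, and \citet{xz,xz2} for convex sets of posteriors. \citet{bcn} give a related decomposition of Lipschitz functions into extreme ones. These results do not select a nearby frontier signal. For an arbitrary one, log posterior odds can move by an amount proportional to the diameter of the graph, whereas ours move by at most $2\eps$. For particular signals on a path, \citet{hips} show that Laplace and staircase noise are garblings of discrete Laplace noise. To our knowledge, neither the distance to the frontier nor the complexity of reaching it has been studied.

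We borrow several tools. Rounding with a common random threshold is classical (cf.\ \citealt{btv}). The removal of bias in Theorem~\ref{thm:weighted} adapts the face-preserving rounding argument of \citet{ls} and \citet{stvz}. The hardness proof is in the spirit of \citet{gkmp}, who study connectivity of subsets of the cube, and it uses the guessing protocol of \citet{gmw}.

\section{Private Signals and Their Completions}

\emph{Database.} The state $\theta$ lies in a finite set $\Theta$ with at least two elements, and the prior has full support. We fix a connected graph $\G$ on $\Theta$ and a budget $\eps>0$, and write $\tau:=\tanh(\eps/2)$.

\emph{Signals.} A signal $\pi$ assigns to each state a distribution $\pi(\theta)$ on a standard Borel space. Its likelihood $p_s(\theta)$ is the density of $\pi(\theta)$ at $s$ with respect to a common dominating measure.

\emph{Privacy.} The signal is \emph{private} if $p_s(\theta)\le e^{\eps}p_s(\theta')$ for every edge $(\theta,\theta')$ and almost every $s$. After discarding a null event, we may assume that $p_s$ is positive and satisfies these inequalities for every $s$. The \emph{height} of $s$ is the function $f_s:=\eps^{-1}\ln p_s$.

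\subsection{Blackwell Frontier and Tight Edges}

The \emph{frontier} consists of the private signals that no private signal strictly Blackwell-dominates. Call $f:\Theta\to\mathbb R$ \emph{feasible} if $|f(\theta)-f(\theta')|\le1$ on every edge. An edge is \emph{tight} if equality holds, and a feasible $f$ is \emph{extreme} if its tight edges connect $\Theta$. The values of an extreme function differ by integers. Its level sets, in increasing order, are what \citet{xz} call a strongly connected semi-chain.

\begin{lemma}[\citealt{xz}, Lemmas 1 and 3]\label{lem:xz}
A private signal is on the frontier if and only if $f_s$ is extreme for almost every $s$.
\end{lemma}

\begin{definition}[Completion]
A supplement to $\pi$ is a second message $t$, drawn from a kernel $\kappa(\cdot\mid\theta,s)$. The signal $\hat\pi$ that releases $(s,t)$ is a completion of $\pi$ if it is on the frontier.
\end{definition}

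By the garbling theorem of \citet{blackwell}, the completions of $\pi$ are, up to equivalence, exactly the frontier signals that dominate $\pi$. We write $\|\cdot\|$ for total variation distance, normalized to be at most one.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item If $\hat\pi$ is private, then for almost every $s$ and every tight edge $(\theta,\theta')$ of $f_s$, $\kappa(\cdot\mid\theta,s)=\kappa(\cdot\mid\theta',s)$.
\item If $(\theta,\theta')$ is tight for almost every $s$, then $\|\pi(\theta)-\pi(\theta')\|=\tau$.
\item Suppose $\G$ is bipartite, with sides indicated by $\sigma:\Theta\to\{0,1\}$. If $f$ is extreme, then $f-\sigma$ is constant modulo $2$ and every edge is tight.
\end{enumerate}
\end{lemma}

\begin{proof}
If $p_s(\theta)=e^\eps p_s(\theta')$, privacy of $\hat\pi$ gives $\kappa(\cdot\mid\theta,s)\le\kappa(\cdot\mid\theta',s)$. Both are probability measures, so they are equal. For the second claim, integrate $|p_s(\theta)-p_s(\theta')|=\tau(p_s(\theta)+p_s(\theta'))$. For the third, $f-\sigma$ is constant modulo $2$ along tight edges, hence everywhere. The difference of $f$ across any edge is then an odd integer of absolute value at most one.
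\end{proof}

\subsection{Measures of Distance}

We measure the size of a supplement in three ways. First, it is \emph{$a$-inferentially private} if $\kappa(\cdot\mid\theta,s)\le e^a\kappa(\cdot\mid\theta',s)$ for all $s$ and all pairs of states, adjacent or not. Observing $t$ then changes no posterior odds by a factor above $e^a$.

Second, the distance $\dist(\pi,\pi')$ of \citet{lecam} is the infimum of those $d$ for which each signal has a garbling that is within total variation $d$ of the other in every state. Let $V(\pi)$ be the value of $\pi$ in a decision problem. If payoffs lie in $[0,1]$, then $|V(\pi)-V(\pi')|\le\dist(\pi,\pi')$.

Third, for a convex $\Phi:(0,\infty)\to\mathbb R$ with $\Phi(1)=0$, the information added by a completion is, following \citet{csiszar},
\[
I_\Phi(\hat\pi\mid\pi):=\inf_{Q}\ \mathbb E_{\theta,s}\int\Phi\left(\frac{d\kappa(\cdot\mid\theta,s)}{dQ_s}\right)dQ_s .
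\]
The infimum is over kernels $Q_s$ that do not depend on $\theta$ and have the same null sets as the measures $\kappa(\cdot\mid\theta,s)$. For $\Phi(x)=x\ln x$, this is the conditional mutual information $I(\theta;t\mid s)$.

\section{Distance to the Frontier}

In this section, we construct a completion whose size does not depend on the graph or on the signal. Let $c_\eps:=2\eps/(e^{2\eps}-1)$, so that $c_\eps e^{\eps z}$ has mean one when $z$ is uniform on $[0,2)$. Define
\[
D_\Phi(\eps):=\frac12\int_0^2\Phi(c_\eps e^{\eps z})\,dz .
\]
For $\Phi(x)=x\ln x$, integration gives the quantity $\iota(\eps)$ in \eqref{eq:iota}.

\subsection{Rounding a Posterior to Semi-Chains}

\begin{theorem}\label{thm:main}
Let $U$ be the uniform distribution on $[0,1)\times\{0,1\}$. Every private signal has a completion of the form
\[
\kappa(dt\mid\theta,s)=c_\eps e^{\eps z(\theta,s,t)}\,U(dt),
\]
where $z$ takes values in $[0,2)$ and, for each $(\theta,s)$, is uniformly distributed when $t\sim U$.
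\end{theorem}

The construction has two steps. The first coordinate of $t$ shifts the integer grid, and the height is rounded up to that grid. This produces levels, but the tight edges may form several blocks. We then contract each block and two-color a spanning tree of the contracted graph, which is how \citet{xz} generate 2-semi-chains. The second coordinate of $t$ decides which color moves up one level. All blocks are joined in this single move, so errors do not accumulate.

For example, take a triangle $\theta_1\theta_2\theta_3$ with $\theta_4$ attached to $\theta_3$, and let $f=(0.1,0.3,0.4,1.2)$. Rounding up to $0.5+\mathbb Z$ gives $(0.5,0.5,0.5,1.5)$, with blocks $\{\theta_1\}$, $\{\theta_2\}$ and $\{\theta_3,\theta_4\}$. Raising $\theta_2$ gives the semi-chain $(\{\theta_1,\theta_3\},\{\theta_2,\theta_4\})$. Raising the other two blocks gives $(\{\theta_2\},\{\theta_1,\theta_3\},\{\theta_4\})$. Both are strongly connected.

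\begin{corollary}\label{cor:main}
The completion $\hat\pi$ in Theorem~\ref{thm:main} has the following properties, for every prior.
\begin{enumerate}
\item Its supplement is $2\eps$-inferentially private.
\item $\dist(\pi,\hat\pi)\le\eps/4$.
\item $V(\pi)\le V(\hat\pi)\le e^\eps V(\pi)$ in every decision problem with nonnegative payoffs.
\item $I_\Phi(\hat\pi\mid\pi)\le D_\Phi(\eps)$ for every $\Phi$.
\end{enumerate}
\end{corollary}

The second bound has the right order on every graph and the right constant on every bipartite graph. This remains so if the frontier signal is not required to dominate $\pi$.

\begin{proposition}\label{prop:lower}
Let $R:=\sup_\pi\inf_{\pi'}\dist(\pi,\pi')$, where $\pi$ is private and $\pi'$ is on the frontier. Then
\[
\frac{\tanh(\eps/4)}{4+2\cosh(\eps/2)}\le R\le\frac\eps4 .
\]
If $\G$ is bipartite, then $R\ge\tau/2=\eps/4-O(\eps^3)$.
\end{proposition}

\subsection{Unequal Budgets}

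Suppose now that each edge $e$ has its own budget $\eps_e>0$, and define privacy, the frontier and completions accordingly. The \emph{bottleneck budget} is
\[
\beta:=\min_{\mathbf T}\ \max_{e\in\mathbf T}\eps_e ,
\]
where $\mathbf T$ ranges over the spanning trees of $\G$.

\begin{theorem}\label{thm:weighted}
With unequal budgets, every private signal $\pi$ has a completion $\hat\pi$ whose supplement is $4\beta$-inferentially private, and hence $\dist(\pi,\hat\pi)\le2\beta$. For $a<\beta$, the uninformative signal has no completion with an $a$-inferentially private supplement.
\end{theorem}

There is no longer a common grid to round to. Instead, we slide one block up or down until it meets another, always choosing a direction that keeps its total displacement small. This gives one nearby extreme posterior. A duality argument then shows that the original posterior is an average of extreme posteriors at most twice as far away.

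As an application, consider geo-indistinguishability \citep{geo}, where two locations at Euclidean distance $r$ have budget $\eps r$. On a square grid with mesh $m$ we have $\beta=\eps m$. Every private signal is therefore within $2\eps m$ of the frontier, however large the region and the budget are.

\subsection{Local Completion Rules}

We return to equal budgets. The supplement in Theorem~\ref{thm:main} uses the likelihood of every state, while a provider would prefer to consult only the database that she holds. A \emph{local completion rule} is a kernel $\kappa(\cdot\mid\theta,p)$ such that drawing $t\sim\kappa(\cdot\mid\theta,p_s(\theta))$ completes every private signal with finitely many realizations. Here $p_s(\theta)$ is the probability of $s$.

\begin{proposition}\label{prop:local}
A local completion rule exists if and only if $\G$ is bipartite. In that case, one such rule draws $z\in[0,2)$ with density proportional to $e^{\eps z}$ and releases
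\begin{equation}\label{eq:local}
t=\bigl(\eps^{-1}\ln p_s(\theta)+\sigma(\theta)+z\bigr)\bmod 2 .
\end{equation}
This rule completes every private signal and has all the properties in Corollary~\ref{cor:main}.
\end{proposition}

\section{Differential Privacy}

Let $\Theta=\prod_{k=1}^K\Theta^{(k)}$, where $\Theta^{(k)}=\{0,\dots,q_k-1\}$ and $q_k\ge2$. Two states are adjacent when they differ in exactly one attribute. This graph is bipartite precisely when all attributes are binary.

\subsection{Binary Case}

When $\Theta=\{0,1\}^K$, rule \eqref{eq:local} applies with $\sigma$ equal to the parity of the database. Any signal whose likelihood can be evaluated is moved to the frontier by appending one number. The next result shows that no construction, local or not, adds less information in the worst case.

\begin{theorem}\label{thm:sharp}
Fix an irrational $\gamma\in(0,1)$. Let $\pi_K$ report each of $K$ binary attributes independently, correctly with probability $e^{\gamma\eps}/(1+e^{\gamma\eps})$. Under the uniform prior, for every $\Phi$,
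\[
\lim_{K\to\infty}\ \inf_{\hat\pi}\ I_\Phi(\hat\pi\mid\pi_K)=D_\Phi(\eps),
\]
where $\hat\pi$ ranges over the completions of $\pi_K$.
\end{theorem}

On the cube, all extreme heights agree modulo $2$ up to a constant. The heights of $\pi_K$, in contrast, become uniformly spread modulo $2$. The supplement must make up the difference, and the cheapest way to do so is to keep the correction in an interval of length two. Theorem~\ref{thm:main} does exactly this.

\subsection{Non-Binary Case}

For a query $B:\Theta\to\{0,1\}$, let $\pi_B$ be randomized response, which reports $B(\theta)$ correctly with probability $e^\eps/(1+e^\eps)$. Its tight edges are those along which $B$ changes. With binary attributes, $\pi_B$ is completed by an independent randomized response to $B\oplus\sigma$, because exactly one of the two queries changes along each edge.

Say that a randomized algorithm \emph{approximately completes randomized response} if, for every $B$, its output distribution as a function of its input $\theta$ is a signal within distance $\tau/8$ of some completion of $\pi_B$. That completion need not be close to $\pi_B$.

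\begin{theorem}\label{thm:hard}
Suppose $q_K\ge3$ and $K\ge7$.
\begin{enumerate}
\item An algorithm that approximately completes randomized response, given black-box access to $B$, must in the worst case evaluate $B$ at least
$\frac\tau4\bigl(2^{\lfloor(K-5)/2\rfloor}-1\bigr)$ times.
\item Fix $\eps$, the size $q_K$, and a common size for the other attributes, and let $B$ be given by a circuit. If a polynomial-time algorithm approximately completes randomized response, then $\mathrm{PSPACE}=\mathrm{AM}$ and the polynomial hierarchy collapses.
\item In the setting of part 2, deciding whether $\pi_B$ is on the frontier is $\mathrm{PSPACE}$-complete.
\end{enumerate}
\end{theorem}

A completion may reveal nothing new about two states joined by a path of tight edges, yet it must create a tight edge out of every block. The third value of an attribute lets us attach one block to another at a single remote place. The correct behavior at the true database then depends on the answer to a reachability problem in an exponentially large graph.

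\section{Discussion and Future Work}

The Blackwell frontier passes within $\eps/4$ of every private signal. Being undominated is therefore a weak certificate of quality under strong privacy. A signal can exhaust the constraints by revealing a very small amount of useless information, such as a noisy parity. Semi-chains remain a sufficient class for optimization, but a choice among them has to rest on an objective.

Several questions remain. We have not determined the best constant in Theorem~\ref{thm:weighted}, nor the exact value of $R$ for large $\eps$. Theorem~\ref{thm:hard} concerns frontier signals that dominate the given one, and it leaves open whether a nearby frontier signal can be sampled efficiently when dominance is not required. Finally, the location example suggests that the frontier is dense on connected continuous state spaces. Our proofs cover only finite ones.

\newpage
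\appendix
\section{Proofs}

\subsection*{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $s$ and $t=(u,b)\in[0,1)\times\{0,1\}$, and set
\[
h(\theta):=u+\lceil f_s(\theta)-u\rceil .
\]
Since $x\le y+1$ implies $\lceil x\rceil\le\lceil y\rceil+1$, the difference of $h$ across every edge is $0$ or $\pm1$. Call the connected components of the tight edges of $h$ \emph{blocks}, counting isolated states as blocks. Across an edge between different blocks, the difference of $h$ is zero.

Contracting each block gives a connected graph. Choose a spanning tree of it and a proper two-coloring of that tree, by a fixed rule that depends only on the blocks. Let $\chi(\theta)\in\{0,1\}$ be the color of the block of $\theta$, and put
\[
H_{s,t}:=h+(\chi\oplus b).
\]
An edge inside a block has the same difference under $H_{s,t}$ as under $h$. An edge between blocks has difference $0$ or $\pm1$, and it is tight whenever the two blocks are adjacent in the tree. Hence $H_{s,t}$ is feasible and its tight edges connect $\Theta$.

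Define $z(\theta,s,t):=H_{s,t}(\theta)-f_s(\theta)$. This is measurable, since there are finitely many possible partitions into blocks. Under $U$, the term $h(\theta)-f_s(\theta)$ is a function of $u$ that is uniform on $[0,1)$. Given $u$, the term $\chi(\theta)\oplus b$ is a fair bit. Thus $z$ is uniform on $[0,2)$, and $\kappa$ is a probability kernel. The likelihood of $(s,t)$ is
\[
p_s(\theta)\,c_\eps e^{\eps z(\theta,s,t)}=c_\eps e^{\eps H_{s,t}(\theta)} .
\]
By Lemma~\ref{lem:xz}, $\hat\pi$ is on the frontier.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Part 1 follows from $0\le z<2$, and part 4 from the choice $Q_s=U$.

Let $\pi\otimes U$ release $s$ together with an independent $t\sim U$. It is equivalent to $\pi$. In every state, the density of $\hat\pi$ with respect to $\pi\otimes U$ is at most $c_\eps e^{2\eps}=\eps e^\eps/\sinh\eps\le e^\eps$. Applying this to any strategy proves part 3.

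For part 2, it suffices to show $\|\kappa(\cdot\mid\theta,s)-U\|\le\eps/4$. Put $a=2\eps$. The distribution function of $z/2$ at $x\in[0,1]$ is $x$ under $U$ and $y=(e^{ax}-1)/(e^a-1)$ under $\kappa$. The density of $\kappa$ is increasing in $z$, so the total variation distance is $\max_x(x-y)$. Hoeffding's lemma for a Bernoulli variable with mean $y$ gives
\[
ax=\ln(1-y+ye^a)\le ay+a^2/8 .
\]
Therefore $x-y\le a/8=\eps/4$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
The upper bound is part 2 of Corollary~\ref{cor:main}. Fix an edge $(\theta,\theta')$. For $g\ge1$, let $\psi_\pi(g):=\sup_E\,[\pi(\theta)(E)-g\,\pi(\theta')(E)]$, the supremum being over events. Garbling cannot increase this quantity, so
\begin{equation}\label{eq:psi}
|\psi_\pi(g)-\psi_{\pi'}(g)|\le(1+g)\dist(\pi,\pi').
\end{equation}
Note that $\psi_\pi(1)=\|\pi(\theta)-\pi(\theta')\|$.

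Suppose $\G$ is bipartite. Every frontier signal has $\psi_{\pi'}(1)=\tau$ by Lemma~\ref{lem:basic}, while the uninformative signal has $\psi_\pi(1)=0$. Hence $R\ge\tau/2$.

In general, put $g=e^{\eps/2}$. Let $\pi$ report whether the state is $\theta$, correctly with probability $g/(1+g)$. Then $\psi_\pi(1)=\tanh(\eps/4)$ and $\psi_\pi(g)=0$. A frontier signal $\pi'$ has likelihood ratios in $\{g^{-2},1,g^2\}$ on the edge. Thus $\psi_{\pi'}$ is affine on $[1,g^2]$ and vanishes at $g^2$, which gives $\psi_{\pi'}(1)=\frac{1+g}{g}\psi_{\pi'}(g)$. With $d=\dist(\pi,\pi')$, two applications of \eqref{eq:psi} yield
\[
\tanh(\eps/4)\le2d+\frac{(1+g)^2}{g}\,d=\bigl(4+2\cosh(\eps/2)\bigr)d .\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:weighted}}

Let $\mathcal C$ be the polyhedral cone of vectors $p\ge0$ with $p(\theta)\le\exp(\eps_e)\,p(\theta')$ for both orientations of every edge $e=(\theta,\theta')$. Its nonzero elements are strictly positive. An edge is tight for $p$ if one of its two constraints binds.

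A nonzero $p\in\mathcal C$ spans an extreme ray if and only if its tight edges connect $\Theta$. Indeed, a constraint that binds at a sum of elements of $\mathcal C$ binds at each summand, so connectivity forces the summands to be proportional. Without connectivity, multiplying one component by $1\pm\delta$ for small $\delta$ splits $p$. We call such a connected $p$ extreme. For any compact convex set of permissible posteriors, a signal is undominated if and only if almost all its posteriors are extreme points \citep[Proposition 1]{xz2}. Hence Lemma~\ref{lem:xz} continues to hold. Put $r:=e^{2\beta}$.

\begin{lemma}\label{lem:slide}
For every nonzero $y\in\mathcal C$ there is an extreme $q$ such that $y\le q\le ry$ and every constraint binding at $y$ binds at $q$.
\end{lemma}

\begin{proof}
Start with $q=y$, a component $A$ of its tight edges, and a counter $w=0$. While $A\ne\Theta$, repeat the following step.

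Consider the numbers $x$ for which multiplying $q$ by $e^x$ on $A$ keeps it in $\mathcal C$. They form a closed interval $[x_-,x_+]$ containing $0$. Some edge leaving $A$ has budget at most $\beta$, so $x_+-x_-\le2\beta$. Given $w\in[-\beta,\beta]$, it follows that at least one of $w+x_-$ and $w+x_+$ lies in $[-\beta,\beta]$. Apply that endpoint to $q$ and add it to $w$. An edge leaving $A$ is now tight. Replace $A$ by the larger tight component that contains it.

No binding constraint is ever lost, because no tight edge leaves $A$ before a step. The process ends with $q$ extreme. If $w^*$ is the final counter and $w_\theta$ is its value when $\theta$ entered $A$, then $\ln(q(\theta)/y(\theta))=w^*-w_\theta\in[w^*-\beta,w^*+\beta]$. Multiplying $q$ by $e^{\beta-w^*}$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:cone}
Every nonzero $p\in\mathcal C$ is a nonnegative combination of extreme vectors $q$ with $p\le q\le r^2p$.
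\end{lemma}

\begin{proof}
These vectors span finitely many rays. By Farkas' lemma, it suffices to show that whenever $\phi\cdot p>0$, one of them has $\phi\cdot q>0$.

Let $y$ maximize $\phi\cdot y$ subject to $y\in\mathcal C$ and $p\le y\le rp$. The optimality conditions of this linear program give
\[
\phi=\alpha^+-\alpha^-+\nu .
\]
Here $\alpha^+\ge0$ is supported where $y=rp$, and $\alpha^-\ge0$ is supported where $y=p$. The vector $\nu$ is a nonnegative combination of the outward normals of the privacy constraints that bind at $y$. Since $p\in\mathcal C$, we have $\nu\cdot p\le0$, and so $(\alpha^+-\alpha^-)\cdot p\ge\phi\cdot p>0$.

Take $q$ from Lemma~\ref{lem:slide}. Then $p\le q\le r^2p$ and $\nu\cdot q=0$. On the support of $\alpha^+$ we have $q\ge y=rp$, and on the support of $\alpha^-$ we have $q\le ry=rp$. Therefore $\phi\cdot q\ge r(\alpha^+-\alpha^-)\cdot p>0$.
\end{proof}

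\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Fix generators $q_t$ of the extreme rays of $\mathcal C$. By Lemma~\ref{lem:cone}, $p_s=\sum_t\lambda_t(s)q_t$ with $\lambda_t(s)\ge0$, using only generators with $\max(q_t/p_s)\le r^2\min(q_t/p_s)$. By Carath\'eodory's theorem, a linearly independent family of them suffices. Taking the first such family in a fixed list makes $\lambda$ measurable. Set
\[
\kappa(t\mid\theta,s):=\lambda_t(s)q_t(\theta)/p_s(\theta).
\]
This supplement is $4\beta$-inferentially private, and the likelihood of $(s,t)$ is proportional to $q_t$. It is therefore a completion. Drawing $t$ as if the state were a fixed $\theta_1$ imitates it within total variation $\tanh(2\beta)\le2\beta$.

For a completion of the uninformative signal, the likelihood of the supplement is itself almost surely extreme. Its tight edges contain a spanning tree, and hence an edge with budget at least $\beta$. This proves the last claim.
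\end{proof}

\subsection*{Proof of Proposition~\ref{prop:local}}

\begin{proof}
``If''. Given $s$ and $t\in[0,2)$, let $H(\theta)$ be the unique element of $t-\sigma(\theta)+2\mathbb Z$ in $[f_s(\theta),f_s(\theta)+2)$. Under \eqref{eq:local}, the density of $t$ with respect to the uniform distribution is $c_\eps e^{\eps(H(\theta)-f_s(\theta))}$. The likelihood of $(s,t)$ is thus $c_\eps e^{\eps H(\theta)}$. Across an edge, the difference of $H$ is an odd integer of absolute value less than three. So $H$ is feasible and every edge is tight. When $t$ is uniform, $H(\theta)-f_s(\theta)$ is uniform on $[0,2)$, which is all that the proof of Corollary~\ref{cor:main} uses.

``Only if''. Let $\kappa$ be a local completion rule, and put $p_-=1/(1+e^\eps)$ and $p_+=1-p_-$. For an edge $(\theta,\theta')$, apply part 1 of Lemma~\ref{lem:basic} to randomized response on the indicator of $\theta'$. This gives $\kappa(\cdot\mid\theta,p_-)=\kappa(\cdot\mid\theta',p_+)$, for either orientation of the edge. Hence $\kappa(\cdot\mid\theta,p_-)$ is the same at the two ends of any walk of even length, and so is $\kappa(\cdot\mid\theta,p_+)$. In a connected graph that is not bipartite, such walks join all pairs of states. The rule then turns randomized response on a constant query into an uninformative signal, which is not on the frontier.
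\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Corollary~\ref{cor:main} gives the upper bound. For the lower bound, let $\ell$ be the affine function that agrees with $\Phi$ at $c_\eps$ and $c_\eps e^{2\eps}$. By convexity, $\Phi-\ell$ is nonpositive between these points and nonnegative elsewhere. Let $w$ be the continuous function of period $2$ with $w(z)=(\Phi-\ell)(c_\eps e^{\eps z})$ on $[0,2]$, and let $\bar w$ be its mean. Then $D_\Phi(\eps)=\ell(1)+\bar w$, and
\begin{equation}\label{eq:secant}
\Phi(c_\eps e^{\eps z})\ge\ell(c_\eps e^{\eps z})+w(z)\qquad\text{for all }z\in\mathbb R .
\end{equation}

Take any completion of $\pi_K$ and any admissible kernel $Q$. Write the density of $\kappa(\cdot\mid\theta,s)$ with respect to $Q_s$ as $c_\eps e^{\eps z(\theta,s,t)}$. Let $X$ be the Hamming distance between $\theta$ and $s$, so that $f_s=-\gamma X$ up to a constant. For almost every $(s,t)$, the function $f_s+z(\cdot,s,t)$ is extreme. By part 3 of Lemma~\ref{lem:basic}, it equals $X$ plus a constant modulo $2$. Thus, for some number $a(s,t)$,
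\[
z(\theta,s,t)\equiv(1+\gamma)X+a(s,t)\pmod 2 .
\]

Given $s$, the variable $X$ is binomial with parameters $K$ and $\rho=1/(1+e^{\gamma\eps})$. Integrate \eqref{eq:secant} over $t\sim Q_s$ and over $(\theta,s)$. The affine term integrates to $\ell(1)$. Since $Q_s$ does not depend on $\theta$, we obtain
\[
I_\Phi(\hat\pi\mid\pi_K)\ge\ell(1)+\inf_{a\in\mathbb R}\mathbb E\,w\bigl((1+\gamma)X+a\bigr).
\]
Every nontrivial character $\omega$ of $\mathbb R/2\mathbb Z$ has $\omega(1+\gamma)\ne1$, because $\gamma$ is irrational. Therefore
\[
\bigl|\mathbb E\,\omega\bigl((1+\gamma)X+a\bigr)\bigr|=|1-\rho+\rho\,\omega(1+\gamma)|^K\longrightarrow0
\]
uniformly in $a$. Approximating $w$ uniformly by trigonometric polynomials shows that the infimum converges to $\bar w$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:hard}}

Put $n=\lfloor(K-3)/2\rfloor$. Let $\Gamma$ be any undirected graph whose vertices are the $N=2^{n-1}$ words of even weight in $\{0,1\}^n$, and let $v_0\ne v_1$ be two vertices. We encode these data in a query $B$.

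Write a point of the cube $\{0,1\}^{K-1}$ as $(a,a',ij)$, with two registers of $n$ bits and two further bits $i,j$. If $K$ is even, the second register has $n+1$ bits, and vertices are written in it with a trailing zero. Let $W$ consist of the points
\[
(v,a',00),\qquad(a,v,11),\qquad(v,v',01),
\]
where $a,a'$ are arbitrary words, $v$ is a vertex, and $v'$ is equal or adjacent to $v$ in $\Gamma$. Color the cube by
\[
\xi(w):=\Bigl(\textstyle\sum_k w_k+\mathbf 1_W(w)\Bigr)\bmod2,
\]
with the single exception $\xi(v_1,v_1,00):=2$.

Write a state as $(x,y)$, where $y$ is the last attribute, and let $\bar x_k:=\min\{x_k,1\}$. Define
\[
B(x,y):=\mathbf 1\{y=\xi(\bar x)\},\qquad\theta^\circ:=((v_0,v_0,00),0),\qquad\theta^\bullet:=((v_0,v_0,10),0).
\]
The states $\theta^\circ$ and $\theta^\bullet$ are adjacent. Their cube points have the same color, so $B(\theta^\circ)=B(\theta^\bullet)$. Call the components of the tight edges of $\pi_B$ blocks.

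\begin{lemma}\label{lem:blocks}
There is a main block, containing $\theta^\bullet$, and one further block for each component of $\Gamma$ that does not contain $v_1$. Every edge between different blocks has an end in the main block. The state $\theta^\circ$ is in the main block if and only if $v_0$ and $v_1$ are connected in $\Gamma$.
\end{lemma}

\begin{proof}
We first work in the cube. For each vertex $v$, the subcubes $(v,*,00)$ and $(*,v,11)$ lie in $W$ and are joined through $(v,v,01)$. Two words of even weight are never adjacent in the cube. Hence the only other connections within $W$ pass through the points $(v,v',01)$, which represent edges of $\Gamma$. The components of the subgraph induced by $W$ therefore correspond to those of $\Gamma$.

The complement of $W$ is connected. It contains the subcube $(*,*,10)$, and its points ending in $00$ or $11$ are adjacent to that subcube. A point $(a,a',01)$ with $a$ of odd weight lies outside $W$ and is adjacent to $(a,a',00)\notin W$. If $a$ has even weight, flipping one of its bits leads to the previous case.

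The color changes along a cube edge exactly when both ends are in $W$, both are outside $W$, or one is the exceptional point. So the color-changing edges have the following components. The main one is the complement of $W$ together with the component of $W$ that corresponds to $v_1$. The others are the remaining components of $W$, and no cube edge joins two of these. Every component contains $(v,0,00)$ and $(0,v,11)$ for some $v$, so each coordinate vanishes somewhere in it.

It remains to show that the blocks are the preimages of these components under $(x,y)\mapsto\bar x$. Since $q_K\ge3$, each fiber $\{x\}\times\Theta^{(K)}$ contains exactly one state with $B=1$, and is thus connected by tight edges. Adjacent fibers over $x$ and $x'$ are joined by a tight edge if and only if $\xi(\bar x)\ne\xi(\bar x')$. Hence each block projects into one component. Conversely, any color-changing walk lifts to a walk through fibers in one block, and we may choose any nonzero value whenever a coordinate leaves zero.

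Finally, suppose $\bar x=\bar x'$. Take a closed color-changing walk from $\bar x$ that visits its whole component, so that every coordinate vanishes at some time. Lift it from $x$, choosing the value $\max\{x'_k,1\}$ whenever coordinate $k$ leaves zero. The lift ends at $x'$. So the two fibers lie in the same block.
\end{proof}

\begin{lemma}\label{lem:gap}
For every completion $\hat\pi$ of $\pi_B$, the distance $\|\hat\pi(\theta^\circ)-\hat\pi(\theta^\bullet)\|$ is $0$ if $v_0$ and $v_1$ are connected in $\Gamma$, and is $\tau$ otherwise.
\end{lemma}

\begin{proof}
By part 1 of Lemma~\ref{lem:basic}, the supplement has the same distribution throughout each block. In the connected case, $\theta^\circ$ and $\theta^\bullet$ share a block and a value of $B$, so their distributions coincide.

Otherwise, $\theta^\circ$ lies in a block $A$ whose outgoing edges all end in the main block. The query does not change along these edges. Thus, for almost every $(s,t)$, the height of $\hat\pi$ has the same difference across all of them. By Lemma~\ref{lem:xz}, one of them is tight. So all are tight, including $(\theta^\circ,\theta^\bullet)$, and part 2 of Lemma~\ref{lem:basic} applies.
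\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Consider an algorithm that approximately completes randomized response. By Lemma~\ref{lem:gap} and \eqref{eq:psi}, its output distributions at $\theta^\circ$ and $\theta^\bullet$ are at most $\tau/4$ apart if $v_0$ and $v_1$ are connected. Otherwise they are at least $3\tau/4$ apart.

\emph{Part 1.} Let $\Gamma$ be a path from $v_0$ to $v_1$ through all $N$ vertices, with query $B$. Let $B_j$ be the query obtained after deleting the $j$th edge of the path. Deleting an edge $vv'$ changes the coloring only at $(v,v',01)$ and $(v',v,01)$, so the $N-1$ sets $\{B_j\ne B\}$ are disjoint.

Suppose the algorithm makes at most $m$ evaluations. Run it with $B$ at $\theta^\circ$ and at $\theta^\bullet$. For some $j$, the probabilities that these two runs evaluate a state in $\{B_j\ne B\}$ sum to at most $2m/(N-1)$. A run that avoids this set is unchanged when $B$ is replaced by $B_j$. Hence $3\tau/4\le\tau/4+2m/(N-1)$, which gives $m\ge\tau(N-1)/4$.

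\emph{Part 2.} Take a language in PSPACE and a deterministic polynomial-space machine for it. Add a step counter, and send invalid or timed-out configurations to rejection. We may then assume that every configuration leads to one of two halting configurations, one accepting and one rejecting. Let $\Gamma$ be the undirected configuration graph, with a parity bit appended to each configuration. It has exactly two components. Let $v_0$ be the initial configuration and $v_1$ the accepting one. They are connected if and only if the input is accepted, and a circuit for $B$ can be built in polynomial time.

A verifier now picks $\theta^\circ$ or $\theta^\bullet$ at random, runs the algorithm, and asks a prover to guess the state from the output. The best success probability is at least $1/2+3\tau/8$ on rejected inputs and at most $1/2+\tau/8$ on accepted inputs. A constant number of independent challenges, sent together, gives a two-message interactive proof for the complement of the language. Languages with constant-round interactive proofs lie in AM \citep{gs,bm}. Since PSPACE is closed under complement and contains AM, the two classes coincide. In particular $\mathrm{coNP}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy \citep{bhz}.

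\emph{Part 3.} By Lemma~\ref{lem:xz}, the question is whether the edges along which $B$ changes connect $\Theta$. This can be decided in polynomial space by Savitch's theorem. For the query constructed above, Lemma~\ref{lem:blocks} shows that the answer is positive if and only if $\Gamma$ is connected. Add to the configuration graph in part 2 an edge from the initial configuration to the rejecting one. The resulting graph is connected if and only if the input is accepted, which proves hardness.
\end{proof}

\end{document}
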